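\documentclass[10pt]{article}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\Diam}{\mathcal{D}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\plog}{\mathrm{polylog}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\bs}{\setminus}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmma}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{Deciding Edge-Disjoint Paths for a Fixed Number of Pairs\\ in Near-Diameter Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $k$ pairs of vertices in a connected undirected network $G=(V,E)$, we want the network to decide whether the pairs can be joined by edge-disjoint paths. Messages have $O(\log |V|)$ bits, local computation is free, and $\Diam$ denotes the diameter. For every fixed $k$ we give a Monte Carlo algorithm that decides this question in $\Diam\cdot(\log |V|)^{O(1)}$ rounds, where the hidden constants depend on $k$. There is no assumption on the degrees or the topology of $G$. The algorithm reports the answer but does not construct the paths. For $k\ge 2$ its time is optimal up to the polylogarithmic factor on every network, for a worst-case placement of the pairs.

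The algorithm repeatedly replaces small pieces of the instance by smaller equivalent ones. We show that whenever this process stalls, or the reduced instance becomes too slow to simulate, a sizeable part of the instance lies behind small cuts and may be contracted. We find these cuts in parallel by sampling a partition of a breadth-first search tree.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $G=(V,E)$ be a connected undirected graph with $k$ pairs $(s_1,t_1),\dots,(s_k,t_k)$ of vertices, called \emph{terminals}, which need not be distinct. We call $G$ \emph{routable} if it has pairwise edge-disjoint paths $P_1,\dots,P_k$ such that $P_i$ joins $s_i$ to $t_i$. For a communication network, this says that $k$ given connections can be served at once on dedicated links.

If all the pairs are equal, then by Menger's theorem the only obstruction is a cut of fewer than $k$ edges. Pritchard \& Thurimella \cite{PT11} showed that a network can find all of its cuts of one or two edges in time proportional to its diameter, and they stressed the wider question of which tasks can be done so quickly. For distinct pairs, cuts no longer determine the answer. A 4-cycle with terminals in the cyclic order $s_1,s_2,t_1,t_2$ has enough edges across every cut, yet it is not routable. The sequential algorithms for general fixed $k$ rest on the theory of graph minors. We show that the problem nevertheless takes only near-diameter distributed time.

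{\bf The Distributed Model.} We use the synchronous $\mathcal{CONGEST}$ model, with the conventions of \cite{PT11}. The graph $G$ is both the input and the network. In one round each vertex may send $O(\log V)$ bits to each neighbour, where we abbreviate $|V|$ to $V$. Vertices have unique $O(\log V)$-bit IDs, and one of them is the leader. Initially a vertex knows its neighbours and which terminals it hosts. Local computation is not charged. The diameter of $G$ is $\Diam$. Throughout, $k$ is fixed, $\plog$ denotes a quantity that is at most $(\log V)^{O(1)}$, and $\Ot(x)$ means $x\cdot\plog$. All hidden constants may depend on $k$.

\subsection{Existing Results}
{\bf Sequential.} Robertson \& Seymour \cite{RS95} solved the vertex-disjoint and edge-disjoint problems in polynomial time for fixed $k$. The time was reduced to quadratic in \cite{KKR12} and to almost linear in \cite{KPS24}.

{\bf Distributed.} Cut edges and cut pairs take $O(\Diam)$ rounds \cite{PT11}. Parter \cite{Par19} finds minimum cuts of any constant size $\lambda$ in $\Ot(\Diam^{O(\lambda)})$ rounds, and arbitrary minimum cuts take $\Ot(\Diam+\sqrt V)$ rounds \cite{DEMN21}. Vertex cuts of size at most two take $\Ot(\Diam)$ rounds \cite{PP22}. Many more problems take $\Ot(\Diam)$ rounds on networks that exclude a minor \cite{GH16,GH21} or have bounded treewidth \cite{JLMT}. For edge-disjoint paths between distinct pairs in a general network, we know of no published sub-linear bound, even for $k=2$.

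{\bf The Main Obstacle.} Sequential algorithms delete and contract edges freely. A distributed algorithm cannot, because the edges are also its means of communication. Indeed, deciding whether two vertices are connected in a given \emph{subgraph} of the network takes $\widetilde\Omega(\sqrt V)$ rounds, even when $\Diam=O(\log V)$ \cite{DHK12}. Minor-free networks escape this bound because they have \emph{low-congestion shortcuts} \cite{GH21}. General networks need not have them.

\subsection{Our Contributions}
\begin{thm}\label{thm:main}
For every fixed $k$ there is a distributed algorithm that, on every connected undirected network with $k$ terminal pairs, runs for $\Ot(\Diam)$ rounds and lets every vertex know whether the network is routable. It is correct with probability at least $1-1/V$.
\end{thm}
Section~\ref{sec:lower} gives an $\Omega(\Diam)$ lower bound for $k\ge2$ that holds on every network, for some placement of the terminals. Theorem~\ref{thm:main} concerns the decision problem only. Vertices use exhaustive search on graphs of polylogarithmic size. Our proof gives no explicit bound on the dependence on $k$, since one step uses well-quasi-ordering.

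{\bf Approach.} We maintain a shrinking instance $H$ whose edges stand for edge-disjoint trails in the network. Each phase splits $H$ into clusters and replaces small clusters by smaller equivalent ones. This can fail in two ways. The clusters may be large or contain clique minors, or the trails may have become too long to carry messages quickly. We turn both failures into the same evidence, namely many clique minors in the line graph. Each such minor lies behind a cut of at most $2k$ edges whose inner side may be contracted without changing the answer. Thus a failure of communication itself shrinks $H$, and we never need the network to have good shortcuts.

To find many such cuts at once we use a sampling theorem (Theorem~\ref{thm:terr}). It produces disjoint subnetworks of low diameter and limited weight, such that any given light connected side of a small cut falls inside one of them with probability $1/\plog$.

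\subsection{Other Related Work}
Several ingredients are borrowed or adapted. Routing through a clique minor and deleting the middle of a flat wall are due to \cite{RS95}; for clique minors of line graphs in this role see \cite{KK15}. Removing many clique minors at once along small cuts is also the plan of the sequential algorithm in \cite{KPS24}. Theorem~\ref{thm:subst} is an immersion analogue of the linear bound on representatives of Baste, Sau \& Thilikos \cite{BST23}, and its first step follows their argument. Simultaneous local replacement was used by Bodlaender \& Hagerup \cite{BH98}.

Section~\ref{sec:cuts} adapts the expander-based sparsifier of Chalermsook et al.\ \cite{CDK21} so that only edges of one shallow tree are contracted. It also uses sparse certificates in the manner of \cite{Thu97,Par19}. Isolating a set by random deletions is standard \cite{CCH16}. In Lemma~\ref{lem:long}, the idea of sampling at rate about $1/\Diam$ to turn tree congestion into a dense minor is due to Ghaffari \& Haeupler \cite{GH21}.

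\subsection{Organization of the Paper}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:cuts} finds small cuts between a few vertices, and Section~\ref{sec:terr} proves the sampling theorem. Section~\ref{sec:knots} combines them to contract the sides of cuts that enclose cliques. Section~\ref{sec:subst} treats clique-free pieces. Section~\ref{sec:alg} proves Theorem~\ref{thm:main}, and Section~\ref{sec:lower} gives the lower bound.

\section{Preliminaries}\label{sec:prelim}
Graphs may have parallel edges but no loops. We write $\delta(S)$ for the set of edges with exactly one end in $S$. A vertex set is \emph{connected} if it induces a connected subgraph. A \emph{trail} is a walk that repeats no edge. The \emph{line graph} $L(A)$ is the simple graph on $E(A)$ in which two edges are adjacent if they share an end. Put
$$c=2k,\qquad \Delta=3k,\qquad \kappa=6c+1.$$

We first bound the degrees. Each vertex simulates a balanced binary tree with one leaf for each incident edge. Every edge of this tree has multiplicity $k$, and the terminals of the vertex sit at the root. This does not affect routability. From now on $G$ is the resulting graph, which has maximum degree at most $\Delta$. It has $n=O(V^2)$ vertices. We fix a breadth-first search tree $T$ of $G$ and an upper bound $h=O(\Diam\log V)$, $h\ge1$, on its height. All vertices learn $n$ and $h$.

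\begin{fact}\label{fact:diam}
If a connected subgraph of $G$ contains $j$ subtrees of $T$ that cover its vertices, then its diameter is at most $j(2h+1)$. If $R$ is connected and $|\delta(R)|\le c$, this applies to $G[R]$ with $j\le c+1$.
\end{fact}

\begin{fact}\label{fact:cells}
Let a rooted tree have maximum degree $d$ and vertex weights at most $\theta$. One convergecast partitions it into subtrees, called \emph{cells}, of weight at most $(d+1)\theta$, such that every cell except the root's has weight at least $\theta$.
\end{fact}
For the second fact, each vertex adds its weight to the amounts passed up by its children. It closes a cell if the sum reaches $\theta$, and passes the sum up otherwise.

\begin{prop}\label{prop:tools}
The following hold with high probability on networks with $n^{O(1)}$ vertices.
\begin{enumerate}
\item[(a)] {\rm\cite[Thm.~1.5]{CS20}} In $\mathrm{poly}(\log n/\epsilon)$ rounds one can remove at most an $\epsilon$ fraction of the edges so that every remaining component $\Xi$, called a \emph{cluster}, has conductance at least $\psi=1/\mathrm{poly}(\log n/\epsilon)$. In particular $|\delta_\Xi(A)|\ge\psi\min\{|A|,|\Xi\bs A|\}$ for all $A\subseteq\Xi$, and $\Xi$ has diameter $O(\log n/\psi)$.
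\item[(b)] {\rm\cite{BS07}} In $\plog$ rounds one can select a subgraph that has the same connected components and, in expectation, $O(\log n)$ edges per vertex.
\item[(c)] {\rm\cite{Gha15}} Algorithms that each take at most $x$ rounds, and together send at most $y$ messages over each edge, can all be run in $\Ot(x+y)$ rounds.
\end{enumerate}
\end{prop}
On multigraphs we apply (a) and (b) to the underlying simple graph. Whenever we use (a) the multiplicities are constant, so this only rescales $\epsilon$. We use (b) by keeping the smallest output of $O(\log n)$ runs. Each high-probability event can be given failure probability $n^{-a}$ for any constant $a$, so we ignore these failures until the final union bound.

\section{Small Cuts Between a Few Vertices}\label{sec:cuts}
\begin{defn}
Let $Y$ be a vertex set in a graph. An edge set $F$ is a \emph{cover} for $Y$ if for every $S$ with $|\delta(S)|\le c$ there is a set $S'$ with $S'\cap Y=S\cap Y$, $|\delta(S')|\le|\delta(S)|$ and $\delta(S')\subseteq F$.
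\end{defn}

\begin{prop}\label{prop:cover}
\begin{enumerate}
\item[(a)] {\rm\cite[Thm.~4.1]{CDK21}} In every graph, every $Y$ has a cover with $O(|Y|)$ edges.
\item[(b)] {\rm(Important cuts; see \cite[Ch.~8]{CFK15}.)} Let $b$ be a vertex and $X$ a vertex set. Among the connected sets $A$ with $b\in A$, $A\cap X=\varnothing$ and $|\delta(A)|\le c$, at most $4^c$ are inclusion-maximal.
\end{enumerate}
\end{prop}

Covers can be glued. Let $E_0$ be a set of edges, and let $B$ consist of $Y$ and the ends of $E_0$. Delete $E_0$, and in each component take a cover for its part of $B$. These covers together with $E_0$ form a cover for $Y$, since $S$ may be modified in each component separately.

\begin{lmma}\label{lem:cover}
Let $Z$ be a network of constant maximum degree, let $Y\subseteq V(Z)$, and let $\eta=1/\plog$. A cover for $Y$ with at most $\eta|E(Z)|+O(|Y|)$ edges can be computed in $\plog$ rounds on $Z$.
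\end{lmma}
\begin{proof}
Apply Proposition~\ref{prop:tools}(a) with $\epsilon$ a small constant times $\eta$. Let $B$ consist of $Y$ and the ends of the removed edges. By gluing, it suffices to find in each cluster $\Xi$ a cover for $B\cap\Xi$ of size $O(|B\cap\Xi|)$. We now work inside $\Xi$.

Let $d$ bound the degrees, and put $\lambda=\lceil c/\psi\rceil$, $q=1/(2d\lambda)$ and $\nu=2q^{-c}$. A \emph{pocket} is a connected set $A$ with $|A|\le\lambda$ and $|\delta(A)|\le c$. If each edge is deleted independently with probability $q$, a given pocket becomes a component with probability at least $q^c(1-q)^{d\lambda}\ge1/\nu$. For distinct pockets through one vertex these events are disjoint, so each vertex lies in at most $\nu$ pockets. Moreover, after $O(\nu\log n)$ trials every vertex knows all pockets that contain it.

If $|\Xi|\le2\lambda\nu$, we gather $\Xi$ at one vertex and use Proposition~\ref{prop:cover}(a). So suppose $|\Xi|>2\lambda\nu$. For $b\in B\cap\Xi$ let $U_b$ be the union of the pockets containing $b$. Then $|U_b|\le\lambda\nu<|\Xi|/2$. By expansion, every connected $A\subseteq U_b$ with $|\delta(A)|\le c$ is a pocket. Proposition~\ref{prop:cover}(b) with $X=\Xi\bs U_b$ shows that $U_b$ is a union of at most $4^c$ pockets. Hence $|\delta(U_b)|\le c4^c$.

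The \emph{owner} of a vertex $v$ is the $b$ of least ID with $v\in U_b$, or $\infty$ if there is none. Let $E_1$ be the set of edges whose ends have different owners. Such an edge lies in $\delta(U_b)$ for the smaller owner $b$, so $|E_1|=O(|B\cap\Xi|)$. Each component of $\Xi\bs E_1$ with a finite owner has at most $\lambda\nu$ vertices. We gather it and compute a linear-size cover for those of its vertices that are in $B$ or are ends of $E_1$. We output these covers together with $E_1$.

To see that the output is a cover, let $|\delta(S)|\le c$. By complementing we may assume $|S|\le|\Xi|/2$, so every component of $S$ is a pocket. Discard the components that miss $B$. The remaining set contains no vertex with owner $\infty$. Modifying it in each component with a finite owner gives the required $S'$.
\end{proof}

We would like to contract all edges outside the cover and repeat, but the contracted sets could soon have large diameter. We therefore contract only tree edges, and thin out the other edges with a sparse certificate.

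\begin{thm}\label{thm:cuts}
Let $\Gamma$ be a connected network with constant maximum degree and diameter $\Ot(h)$, and let $Y$ be a set of $\plog$ vertices. In $\Ot(h)$ rounds the leader can learn, for every $Y'\subseteq Y$, whether $\min\{|\delta(S)| : S\cap Y=Y'\}$ is at most $c$, and if so its value. For any one such $Y'$, the vertices of a minimizing $S$ can be notified in $\Ot(h)$ more rounds.
\end{thm}
\begin{proof}
Let $T_\Gamma$ be a breadth-first search tree. We maintain a set $F$ of tree edges and a set $N$ of non-tree edges. Initially $F\cup N=E(\Gamma)$. Call $S$ \emph{admissible} if every tree edge of $\delta(S)$ is in $F$. We keep two invariants.
\begin{enumerate}
\item[(i)] If $|\delta(S)|\le c$, some admissible $S'$ has $S'\cap Y=S\cap Y$ and $|\delta(S')|\le|\delta(S)|$.
\item[(ii)] If $S$ is admissible and $|\delta(S)\cap(F\cup N)|\le c$, then $\delta(S)\subseteq F\cup N$.
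\end{enumerate}

Let $M=|F\cup N|$. The \emph{keys} are the root, the vertices of $Y$, the ends of $F\cup N$, and all nearest common ancestors of these vertices. There are $O(M+|Y|+1)$ keys. Define a graph $Z$ on the keys as follows. It contains $F\cup N$. In addition, each non-root key whose parent edge is not in $F$ is joined to its nearest key ancestor by $c+1$ parallel edges. The tree paths that these bundles represent are edge-disjoint. So $Z$ has constant degree, and a round on $Z$ takes $\Ot(h)$ rounds on $\Gamma$. A cut of at most $c$ edges in $Z$ splits no bundle. By (ii), such cuts correspond exactly to the admissible sets with $|\delta(S)|\le c$, with the same cut edges.

One iteration has two steps. Let $K=C\log n$ for a large constant $C$. First apply Lemma~\ref{lem:cover} to $Z$ with $\eta=1/K$, and let $F'$ be the part of $F$ in the cover. By the correspondence above, (i) holds for $F'$.

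Second, apply Fact~\ref{fact:cells} to $T_\Gamma$ with unit weights on the keys and threshold $K$, and split the cells further by deleting $F'$. Contract the resulting subtrees. This leaves $|F'|+O(|V(Z)|/K+1)$ vertices, each formed from $O(K)$ keys, so a round on the contracted graph takes $\Ot(h)$ rounds. Apply Proposition~\ref{prop:tools}(b) there $c+1$ times, each time to the edges of $N$ not yet selected. Let $N'$ be the set of selected edges.

A set $S$ that is admissible for $F'$ splits no contracted vertex. If an edge of $N\bs N'$ crosses $S$, then each of the $c+1$ selections also has an edge crossing $S$. Thus (ii) holds for $F'$ and $N'$. Moreover
$$|F'\cup N'|=O(\log n)\cdot(M/K+|Y|+1)\le M/2+\plog.$$
After $O(\log n)$ iterations $Z$ has $\plog$ edges. The leader gathers it and reads off the answers. To mark a minimizer, it broadcasts the side of every key, and the keys inform their components of $T_\Gamma\bs F$.
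\end{proof}

\section{Sampling Territories}\label{sec:terr}
We will run Theorem~\ref{thm:cuts} in many places at once. This requires disjoint subnetworks that contain the sets we are looking for, although those sets are not yet known.

\begin{thm}\label{thm:terr}
There are $\Lambda=O(\log n)$ and $\pi=1/\plog$ with the following property. Given $O(\log n)$-bit nonnegative vertex weights and a threshold $\tau$, in $\Ot(h)$ rounds we can sample disjoint connected sets, called \emph{territories}, such that
\begin{enumerate}
\item[(a)] each territory has weight at most $\Lambda\tau$ and induces a subgraph of diameter $\Ot(h)$;
\item[(b)] each connected set $R$ with $|\delta(R)|\le c$ and weight at most $\tau$ lies inside a single territory with probability at least $\pi$.
\end{enumerate}
\end{thm}

A \emph{fragment} is a subtree of $T$ that is a single vertex or has at most two edges of $T$ leaving it. We \emph{split} a fragment $P$ with at least two vertices as follows. Let $z$ be a centroid of $P$. If two tree edges leave $P$, consider the path in $P$ between their ends, and let $y$ be its vertex nearest to $z$. Otherwise let $y=z$. The new fragments are $\{y\}$, $\{z\}$ and the components of $P\bs\{y,z\}$. The choice of $y$ ensures that each component has at most two leaving tree edges. There are at most $2\Delta+2$ new fragments, each with at most $|P|/2$ vertices.

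Put $I=c\lceil\log_2n\rceil+1$, $\Lambda=(2\Delta+2)I$ and $q=1/(2\Lambda(\Lambda+c))$. In a partition into fragments, a fragment is \emph{crowded} if its weight exceeds $\tau$ or it is adjacent in $G$ to more than $\Lambda+c$ other fragments.

\begin{algorithm}[ht]
\caption{Given weights and a threshold $\tau$, sample territories.}\label{alg:terr}
\begin{algorithmic}[1]
\State Choose $i$ uniformly from $\{0,\dots,I-1\}$, and start with the single fragment $T$
\State Repeat $i$ times: split every crowded fragment that has at least two vertices
\State Link each pair of adjacent uncrowded fragments independently, with probability $1-q$ if an edge of $T$ joins them and with probability $q$ otherwise
\State For each linked component of at most $\Lambda$ uncrowded fragments, output its union
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:terr}]
We use Algorithm~\ref{alg:terr}. Fragments are disjoint subtrees of $T$. In $\Ot(h)$ rounds each can find its weight, its centroid and up to $\Lambda+c+1$ names of neighbouring fragments. The small linked components are found by $O(\Lambda)$ exchanges of lists truncated to $\Lambda+1$ names. Part (a) follows from Fact~\ref{fact:diam}.

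For (b), fix $R$ and imagine that the splitting step is repeated $I$ times. Call a fragment \emph{mixed} if it meets both $R$ and its complement. A mixed fragment contains a tree edge of $\delta(R)$. Splitting halves the size, so each edge lies in at most $\log_2n$ fragments that get split. Hence fewer than $I$ mixed fragments are ever split.

We claim that no fragment inside $R$ is ever crowded. As long as no such fragment has been split, at most $1+(2\Delta+2)(I-1)\le\Lambda$ fragments meet $R$. A fragment inside $R$ then has at most $\Lambda+c$ neighbours and weight at most $\tau$, so it is not crowded. The claim follows by induction.

Consequently, for at least one value of $i$, the set $\mathcal S$ of fragments meeting $R$ has no crowded member, and $|\mathcal S|\le\Lambda$. Suppose this $i$ is chosen. At most $3c$ tree edges leave $\bigcup\mathcal S$: two for each of at most $c$ mixed fragments, and the edges of $\delta(R)$. The forest $T[R]$ has at most $c+1$ components and $R$ is connected. So the tree adjacencies within $\mathcal S$, together with at most $c$ other adjacent pairs, connect $\mathcal S$.

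Thus $\mathcal S$ is a linked component provided that at most $4c$ specified pairs take their unlikely outcome and all other pairs involving $\mathcal S$ take their likely outcome. This has probability at least $q^{4c}(1-q)^{\Lambda(\Lambda+c)}\ge q^{4c}/2$. We may take $\pi=q^{4c}/(2I)$.
\end{proof}

\section{Small Cuts that Enclose a Clique}\label{sec:knots}
The \emph{order} $\ord(R)$ of a vertex set is $|\delta(R)|$ plus the number of terminals in $R$, counted with multiplicity. This function is submodular, and $\ord(V(G))=c$. It helps to imagine a pendant edge, or \emph{stub}, at each of the $c$ terminals. Then $\ord(R)$ counts the edges and stubs leaving $R$.

Our algorithm maintains a partition of $V(G)$ into \emph{regions}. Each region is a single vertex or a connected set of order at most $c$. Let $G'$ be obtained by contracting every region and deleting loops. Its maximum degree is at most $\Delta$. We identify vertex sets of $G'$ with unions of regions. Communication always takes place in $G$.

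\subsection{Knots}
\begin{defn}
A \emph{knot} is a family of at least $\kappa$ edge-disjoint connected subgraphs of $G'$, called \emph{strands}, such that each has an edge and every two share a vertex. A set $R\subseteq V(G')$ \emph{holds} the knot if some strand lies inside $R$. It is \emph{tight} for the knot if it holds the knot, $\ord(R)\le c$, and no subset of $R$ that holds the knot has smaller order.
\end{defn}
If $|\delta(R)|\le c$, then all but at most $c$ strands avoid $\delta(R)$. These strands intersect pairwise, so they lie on the same side. Hence exactly one of $R$ and its complement holds the knot.

\begin{prop}[{\cite[\S5]{RS95}}]\label{prop:rs}
Let $X$ be a vertex set in a graph that has a clique minor with at least $2|X|$ branch sets. Suppose that for no branch set $B$ is there a set of fewer than $|X|$ vertices that is disjoint from $B$ and meets every path from $X$ to $B$. Then any disjoint pairs of vertices of $X$ can be joined by vertex-disjoint paths.
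\end{prop}

\begin{lmma}\label{lem:tight}
A tight set is connected. Contracting any family of disjoint tight sets does not change whether $G'$ is routable.
\end{lmma}
\begin{proof}
Let $R$ be tight. Some component of $R$ holds the knot. If there were another component, dropping it would lower the order, since $G'$ is connected. So $R$ is connected.

Form an auxiliary graph on the edges and stubs that have an end in $R$, with two adjacent if they share an end in $R$. Let $X$ be the set of edges and stubs leaving $R$, so $|X|=\ord(R)$. The strands inside $R$ form a clique minor with at least $\kappa-c\ge2c$ branch sets. Suppose a set $F$ with $|F|<|X|$ avoids one of these strands and separates it from $X$. Let $R'$ be the component of $G'[R]\bs F$ that contains this strand. Every edge or stub leaving $R'$ is in $F$, so $\ord(R')<\ord(R)$, a contradiction. By Proposition~\ref{prop:rs}, any disjoint pairs from $X$ can be joined edge-disjointly inside $R$.

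Contraction cannot destroy routability. Conversely, take a routing in the contracted graph and extend each path by its two stubs. Each passage through a contracted vertex uses a pair from the corresponding set $X$, and these pairs are disjoint. Joining them inside the tight sets gives a routing in $G'$.
\end{proof}

\begin{lmma}\label{lem:core}
Among the sets of minimum order that hold a given knot, one is contained in all the others. We call it the \emph{core} of the knot. It is tight.
\end{lmma}
\begin{proof}
The minimum is at most $\ord(V(G'))=c$. Two minimizers contain a common strand, since $\kappa>2c$. So their intersection and union hold the knot, and by submodularity both are minimizers.
\end{proof}

\subsection{Witnesses}
A knot may be far too large to write down, so we describe it by a majority vote. A \emph{mark} is a token stored at a vertex of $G$.

\begin{defn}
A \emph{witness} is a set $W$ of marks with an integer $\ell$, where $2c\le\ell\le\plog$ and $|W|>3\ell$, such that for some knot the following holds. Every $R\subseteq V(G')$ that holds the knot and has $|\delta(R)|\le c$ contains all but at most $\ell$ marks of $W$. Each mark knows $\ell$ and a name for $W$.
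\end{defn}
By complementing, a set with $|\delta(R)|\le c$ that does not hold the knot contains at most $\ell$ marks of $W$.

\begin{algorithm}[ht]
\caption{Given disjoint witnesses with $\mu$ marks in total, find disjoint tight sets.}\label{alg:carve}
\begin{algorithmic}[1]
\State Choose $\tau$ uniformly from $\{1,2,4,\dots,2^{\lceil\log_2\mu\rceil}\}$
\State Sample territories, where the weight of a vertex is its number of marks
\For{each territory $U$ that contains a mark, in parallel}
\State Pick a uniformly random mark in $U$, and let $(W,\ell)$ be its witness
\State Select $2\ell+1$ marks of $W$ in $U$; if there are too few, do nothing more in $U$
\State Among the unions of regions inside $U$ that have order at most $c$ and contain more than $\ell$ selected marks, output one of minimum order, if any exists\label{line:cut}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:carve}
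For $1\le\mu\le n^{O(1)}$, Algorithm~\ref{alg:carve} takes $\Ot(h)$ rounds. It outputs disjoint tight sets, each containing more than $4c$ marks. In expectation they contain at least $\mu/\plog$ marks in total.
\end{thm}
\begin{proof}
To implement Line~\ref{line:cut}, we build a network $\Gamma$ that $G[U]$ simulates with constant overhead. Take $G[U]$ and a mirror copy of it. For each terminal at a vertex $u\in U$, and for each edge leaving $U$ at $u$, join $u$ to its mirror image. Give multiplicity $c+1$ to all edges of the mirror copy, and to all edges that represent an edge of $G$ inside a region. Then $\Gamma$ is connected, with constant degree and diameter $\Ot(h)$.

Fix a mirror vertex $z$. The sets $S\not\ni z$ with $|\delta_\Gamma(S)|\le c$ are exactly the unions of regions inside $U$ of order at most $c$, and $|\delta_\Gamma(S)|=\ord(S)$. So we apply Theorem~\ref{thm:cuts}, where $Y$ consists of $z$ and the locations of the selected marks.

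Such a set contains more than $\ell$ selected marks if and only if it holds the knot of $W$. Hence the output is tight. It contains at least $|W|-\ell>4c$ marks.

For a mark $a$, let $R_a$ be the core of the knot of its witness. At least $2\mu/3$ marks satisfy $a\in R_a$; fix one of them. With probability $\Omega(1/\log n)$, the weight of $R_a$ lies in $(\tau/2,\tau]$. The set $R_a$ is connected in $G$, so it then lies in one territory $U$ with probability at least $\pi$. This territory picks $a$ with probability at least $1/(\Lambda\tau)$.

If all this happens, then $U$ has more than $2\ell$ marks of the witness, and $R_a$ is a candidate on Line~\ref{line:cut}. The output therefore has minimum order among all sets holding the knot. By Lemma~\ref{lem:core} it contains $R_a$, and so more than $\tau/2$ marks. Charging each output to the mark that was picked, the expected total is at least
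$$\frac{2\mu}{3}\cdot\Omega\Bigl(\frac1{\log n}\Bigr)\cdot\frac{\pi}{\Lambda\tau}\cdot\frac{\tau}{2}=\frac{\mu}{\plog}.\qedhere$$
\end{proof}

\subsection{Finding Witnesses}
\begin{defn}
A \emph{contact graph} is a simple graph $J$ of maximum degree at most $d=\plog$, whose nodes are edge-disjoint connected subgraphs of $G'$, such that adjacent nodes share a vertex. Some nodes are \emph{marked}. A marked node has at least one edge and carries one mark, stored in one of its regions. No two unmarked nodes are adjacent.
\end{defn}
In a clique minor of $J$, a branch set with no marked node is a single node, and there is at most one such branch set. So for $j\ge\kappa$, a $K_{j+1}$ minor gives a knot with $j$ strands, each containing a marked node: take the union of the subgraphs in each branch set.

\begin{lmma}\label{lem:rich}
Apply Proposition~\ref{prop:tools}(a) to a contact graph. There is a threshold $L=\plog$, depending only on $k$, $d$ and $\psi$, with the following property. Call a cluster \emph{rich} if it has more than $L$ nodes, or if its nodes induce a subgraph of $J$ with a $K_{\kappa+1}$ minor. In $\plog$ rounds on $J$, every rich cluster $\Xi$ can form a witness from at least $|\Xi|/\plog$ of its marks.
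\end{lmma}
\begin{proof}
Put $x=\lceil cd/\psi\rceil$ and $j=x+\kappa$. Let $L$ be the larger of $(d+1)(3x+6c+1)$ and $36d^2(j+1)^3/\psi^2$, rounded up.

A cluster with at most $L$ nodes gathers its induced subgraph. If it finds a $K_{\kappa+1}$ minor, it takes one mark from each of the $\kappa$ strands of the resulting knot. These marks form a witness with $\ell=2c$.

Now let $|\Xi|>L$. Suppose $\Xi$ has no $K_{j+1}$ minor. By \cite{AST90}, some set of at most $(j+1)^{3/2}|\Xi|^{1/2}<\psi|\Xi|/(6d)$ nodes separates $\Xi$ into two parts, each of size at most $2|\Xi|/3$. Each part then has at least $|\Xi|/6$ nodes and fewer than $\psi|\Xi|/6$ leaving edges, contrary to expansion. So $\Xi$ gives a knot with $j$ strands. We do not need to find it.

Let $R$ hold this knot, with $|\delta(R)|\le c$. At most $c$ nodes of $\Xi$ use an edge of $\delta(R)$. Every other node lies inside $R$ or outside $R$, and no edge of $J$ joins these two classes. The smaller class has at most $cd$ leaving edges, so it has at most $x$ nodes. The inside class has at least $j-c>x$ nodes. Hence at most $x+c$ marks of $\Xi$ lie outside $R$.

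Every unmarked node of $\Xi$ has a marked neighbour in $\Xi$. So $\Xi$ has at least $|\Xi|/(d+1)>3(x+2c)$ marks. Together they form a witness with $\ell=x+2c$.
\end{proof}

\section{Replacing Clique-Free Pieces}\label{sec:subst}
This section is purely combinatorial. A \emph{piece} is a graph $A$ of maximum degree at most $\Delta$ with some vertices designated as \emph{ports}. It is \emph{clique-free} if $L(A)$ has no $K_{\kappa+1}$ minor. A \emph{context} for $A$ is any graph $C$ with $k$ terminal pairs that shares no edge with $A$, and no vertex other than ports.

\begin{defn}
A piece $B$ with the same ports as $A$ is \emph{immersed} in $A$ if $V(B)\subseteq V(A)$ and the edges of $B$ can be assigned edge-disjoint paths of $A$ with the same ends. It is a \emph{substitute} for $A$ if, in addition, $B\cup C$ is routable for every context $C$ such that $A\cup C$ is routable.
\end{defn}
Substitutes can be found by finite search. Given a routing in $A\cup C$, we may replace $C$ by a graph with one edge for each maximal path segment in $C$. So only contexts of size bounded in terms of $A$ and $k$ need to be tested.

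\begin{thm}\label{thm:subst}
There is a constant $\alpha=\alpha(k)\ge1$ such that every clique-free piece with $b$ ports has a substitute with at most $\alpha b$ edges.
\end{thm}

We use the terminology of \cite{RS95}. A \emph{wall} is a subdivided hexagonal grid. Its \emph{compass} in a graph is induced by its perimeter together with the component that contains the rest of the wall once the perimeter is deleted. The wall is \emph{flat} if its compass has no two disjoint paths joining the two pairs of opposite corners.

\begin{prop}\label{prop:minors}
\begin{enumerate}
\item[(a)] {\rm\cite{GT13}} There are constants $a,g$ depending on $\kappa$ such that, for all $r$, every graph with no $K_{\kappa+1}$ minor and treewidth greater than $gr$ has a flat wall of height $r$ after the deletion of at most $a$ vertices.
\item[(b)] {\rm\cite[\S9]{RS95}} For fixed $r_0$, a flat wall of height $r$ contains $\Omega(r^2)$ flat subwalls of height $r_0$ with pairwise disjoint compasses.
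\item[(c)] {\rm\cite[\S10]{RS95}, \cite{RS12}} There is a constant $r_0=r_0(k)$ such that every flat wall of height $r_0$ has a vertex $v$, determined by the wall and its compass, with the following property. If no terminal is in or adjacent to the compass, then deleting $v$ does not change whether the $k$ pairs have vertex-disjoint paths.
\item[(d)] {\rm\cite{RS10}} In every infinite sequence of graphs, some graph is weakly immersed in a later one: its vertices map injectively to vertices, and its edges map to edge-disjoint paths between the corresponding ends.
\end{enumerate}
\end{prop}

A substitute of a substitute is a substitute. If $B$ is immersed in $A$, then $L(B)$ is a minor of $L(A)$. So it suffices to bound the \emph{minimal} clique-free pieces, those with no substitute of smaller size, where size counts vertices plus edges. A minimal piece without ports is empty, so let $b\ge1$.

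\begin{clm}\label{clm:tw}
A minimal clique-free piece with $b$ ports has treewidth $O(\sqrt b)$.
\end{clm}
\begin{proof}
Suppose the treewidth of $L(A)$ exceeds a large constant times $\sqrt b$. By (a) and (b), after deleting a set $X$ of at most $a$ vertices, $L(A)$ has more than $\Delta b+2\Delta a$ flat walls of height $r_0$ with disjoint compasses. At most $\Delta b$ vertices of $L(A)$ are edges at ports, and at most $2\Delta a$ are adjacent to $X$. Some compass avoids all of these vertices.

Let $C$ be any context. Routings in $A\cup C$ correspond to vertex-disjoint paths between the stubs in the line graph of $A\cup C$ with its stubs. In that line graph, our compass has the same incident edges as in $L(A)\bs X$. So the wall is still flat with the same compass, and no stub is in or adjacent to the compass. By (c), one fixed edge of $A$ can be deleted in every context, contrary to minimality.

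Hence $L(A)$ has treewidth $O(\sqrt b)$. Replacing each edge in a bag by its two ends gives the same bound for $A$.
\end{proof}

\begin{clm}\label{clm:finite}
For each $b$, the minimal pieces with $b$ ports have bounded size.
\end{clm}
\begin{proof}
Number the ports. The \emph{behaviour} of a piece records which multisets of pairs of distinct ports it can join by edge-disjoint paths. Degrees are bounded, so there are finitely many behaviours. A piece that is immersed in $A$ and has the same behaviour is a substitute for $A$.

If the claim fails, there are minimal pieces $A_1,A_2,\dots$ of strictly increasing size and equal behaviour. In each of them, attach $i(\Delta+1)$ new leaves to the $i$th port. By (d), one of the enlarged graphs is weakly immersed in a later one. An immersion sends each vertex to a vertex of at least the same degree. Considering the ports in decreasing order, we see that it fixes every port.

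In a minimal piece every non-port vertex has degree at least two, so it is not sent to a new leaf. Paths between old vertices avoid the new leaves. Thus a copy of the earlier piece is a smaller substitute for the later one, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:subst}]
Let $A$ be minimal and clique-free with $b$ ports. By Claim~\ref{clm:tw} and the separator property of treewidth \cite[Ch.~7]{CFK15}, $A$ is an edge-disjoint union $A_1\cup A_2$ of the following kind. The set $S=V(A_1)\cap V(A_2)$ has at most $\gamma\sqrt b$ vertices, for a constant $\gamma$, and each $A_i$ has at most $2b/3$ ports outside $S$. Declare the vertices of $S$ to be ports of both parts. The numbers of ports then satisfy
$$b/3\le b_i\le 2b/3+\gamma\sqrt b,\qquad b_1+b_2\le b+2\gamma\sqrt b.$$
Both parts are clique-free. Both are minimal, since a substitute for one part, together with the other part, is a substitute for $A$.

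Choose $b_0$ so that $20\gamma\sqrt b\le b/2$ for all $b\ge b_0/3$. By Claim~\ref{clm:finite}, choose $\alpha\ge1$ so that minimal pieces with at most $b_0$ ports have at most $\alpha/2$ edges. This proves the theorem for $b\le b_0$.

We show by induction that $|E(A)|\le\alpha(b-20\gamma\sqrt b)$ whenever $b\ge b_0/3$. For $b\le b_0$ this follows from the choice of $\alpha$. For $b>b_0$ we have $b_0/3\le b_i<b$ and $\sqrt{b_1}+\sqrt{b_2}\ge2\sqrt{b/3}\ge1.15\sqrt b$. Hence
$$|E(A)|\le\alpha\bigl(b+2\gamma\sqrt b-23\gamma\sqrt b\bigr)\le\alpha(b-20\gamma\sqrt b).\qedhere$$
\end{proof}

\section{The Distributed Algorithm}\label{sec:alg}
We fix the parameters in the following order.
\begin{itemize}
\item Let $\epsilon=1/(64\alpha\Delta^2)$ and $m_0=16\alpha\Delta c$. All cluster decompositions of contact graphs use this $\epsilon$.
\item Let $d_0\ge c$ be an integer such that simple graphs with no $K_{\kappa+1}$ minor have at most $d_0$ edges per vertex \cite{Mad67}. Put $\beta=4d_0$.
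\item Let $L_0=\plog$ be the threshold of Lemma~\ref{lem:rich} for $d=2\Delta$.
\item Put $\beta'=L_0(\beta+c+1)$ and $\theta=16\beta\beta'h/\epsilon=\Ot(h)$.
\end{itemize}

\subsection{The Reduced Instance and Its Channels}
Besides the regions, we maintain a graph $H$ with $V(H)\subseteq V(G')$ that contains all terminals. We keep three invariants.
\begin{enumerate}
\item[(H1)] $G'$ is routable if and only if $G$ is. If $G$ is routable, so is $H$.
\item[(H2)] Each edge of $H$ has a trail in $G'$ joining its ends. These trails are edge-disjoint.
\item[(H3)] Each edge of $H$ has a \emph{channel}, a connected subgraph of $G$ containing all edges of its trail. At most $\beta'$ vertices of the channel are its \emph{stations}. Every station lies in a region visited by the trail. Every vertex of the channel is joined to a station by a path of $T$ within the channel.
\end{enumerate}
By (H1) and (H2), $H$ is routable if and only if $G$ is, and its maximum degree is at most $\Delta$. Initially all regions are single vertices and $H=G$. Each edge is its own trail and channel, with its ends as stations.

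Each edge of $G$ knows which trail and which channels contain it. The number of these channels is its \emph{load}. We will show that loads stay $\Ot(h)$. Regions and channels have diameter $\Ot(h)$ by Fact~\ref{fact:diam}, and each channel meets its two end regions. Proposition~\ref{prop:tools}(c) then lets all channels and regions perform a broadcast or convergecast of $\plog$ messages in $\Ot(h)$ rounds. In particular, a round on $H$ or $L(H)$ takes $\Ot(h)$ rounds.

Three operations change this structure.

{\bf Contraction.} Given disjoint tight sets, we make each of them a region. We identify vertices of $H$ that now lie in the same region and delete the resulting loops. Surviving trails lose their edges inside the new regions, and they keep their channels and stations. The invariants are preserved, by Lemma~\ref{lem:tight}. Note the following.
\begin{equation}\label{eq:vanish}
\text{If $w$ trails meet a contracted set $R$, then at least $w-c$ edges of $H$ become loops at $R$.}\tag{$\star$}
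\end{equation}
Indeed, at most $c$ of these trails use $\delta(R)$, and the others lie inside $R$.

{\bf Consolidation.} At most $\Delta$ trails visit any region, so each vertex of $G$ carries at most $\Delta$ stations. Apply Fact~\ref{fact:cells} to $T$ with threshold $\theta$, weighting each vertex by its number of stations. The top vertex of a cell is its \emph{hub}. For each station, add to its channel the path of $T$ from the station to its hub. This raises loads by at most $(\Delta+1)\theta$ and takes $O(h+\theta)$ rounds by pipelining. Each channel then keeps only one of its stations in each cell, which preserves (H3). Afterwards an edge of $H$ is \emph{short} if it has at most $\beta$ stations, and \emph{long} otherwise.

{\bf Substitution.} Let $A$ be a subgraph of $H$ formed by at most $L_0$ short edges. Its ports are its vertices that are terminals or meet an edge outside $A$. We replace $A$ by a substitute. A new edge corresponds to a path in $A$, and its trail is the concatenation of the trails along that path. Its channel is the union of their channels and of the graphs $G[R]$ for the interior regions $R$ of the path. It inherits their stations and gains one in each component of each $T[R]$. This makes at most $L_0(\beta+c+1)=\beta'$ stations. The invariants are preserved. Edge-disjoint subgraphs can be replaced simultaneously, since they share only ports, and this raises loads by at most $\Delta$.

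\subsection{When Many Edges Are Long}
Let $m=|E(H)|$. Long edges cannot take part in substitutions, since their channels would grow too long. The next lemma shows that they give progress in another way.

\begin{lmma}\label{lem:long}
Suppose that at least $\epsilon m>0$ edges are long after a consolidation. In $\Ot(h)$ rounds we can find disjoint tight sets whose contraction removes at least $m/\plog$ edges of $H$ in expectation.
\end{lmma}
\begin{proof}
Each long edge selects $\beta$ of its stations, which lie in distinct cells. It is then \emph{sampled} independently with probability $p=1/(2\beta h)$. A sampled edge is \emph{clean} if the tree paths from its selected stations to their hubs contain no edge of another sampled trail. These paths have at most $\beta h$ edges, each on at most one trail. So a sampled edge is clean with probability at least $1/2$. The number $g$ of clean edges thus satisfies $\mathbb E[g]\ge p\epsilon m/2$.

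Let $z$ be the number of cells. A long edge exists, so $z\ge2$. Before the consolidation there were at most $\beta'm$ stations, and all cells but one had at least $\theta$ of them. Hence
$$z\le 2\beta'm/\theta=p\epsilon m/4.$$

Delete from each cell the edges of all sampled trails, and call the component of the hub the \emph{crown} of the cell. In $G'$, the crowns and the clean trails are edge-disjoint connected subgraphs. A clean trail shares a vertex of $G'$ with the crown of each of its $\beta$ selected cells. To see this, walk down from the hub towards the station. Stop on reaching either the station or an edge of that same trail.

Let $J$ be the bipartite graph that joins each clean trail to these $\beta$ crowns. Mark each clean trail at one of its selected stations. A cell has stations of at most $(\Delta+1)\theta$ edges, and $p\theta=\plog$. By a Chernoff bound, all degrees in $J$ are at most some $d=\plog$ with high probability. So $J$ is a contact graph. The relevant hubs lie in the channels, so $J$ can be built, and a round on it simulated, in $\Ot(h)$ rounds.

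Apply Lemma~\ref{lem:rich} to $J$. The clusters contain at least $\beta g/2=2d_0g$ edges. Those that are not rich contain at most $d_0(g+z)$ edges. So the rich clusters contain at least $d_0(g-z)$ edges, and their witnesses have at least $(g-z)/\plog$ marks. Since $\mathbb E[g-z]\ge p\epsilon m/4$, Theorem~\ref{thm:carve} gives tight sets with at least $m/(h\cdot\plog)$ marks in expectation.

It remains to regain the factor $h$. Let an output set $R$ contain $w>4c$ marks. A cell has at most $d$ marks, so $R$ meets at least $w/d$ cells. Since $w>c$, some clean trail lies entirely inside $R$, so $R$ also meets at least $\beta\ge2c+2$ cells. Of the cells that $R$ meets, at most $c$ are not contained in $R$, and at most one contains the root. Therefore $R$ contains $y\ge\max\{1,w/(2d)\}$ whole cells other than the root's.

Before the consolidation these cells held at least $y\theta$ stations, belonging to at least $y\theta/\beta'\ge2c$ distinct edges of $H$. The trails of all these edges meet $R$. By \eqref{eq:vanish}, contracting $R$ removes at least $y\theta/(2\beta')\ge wh/d$ edges. Summing over the output sets proves the lemma.
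\end{proof}

\subsection{One Phase}
\begin{algorithm}[ht]
\caption{Given $H$ with $m\ge m_0$ edges, perform one phase.}\label{alg:phase}
\begin{algorithmic}[1]
\State Consolidate the channels
\If{at least $\epsilon m$ edges are long}
\State Contract the tight sets given by Lemma~\ref{lem:long}\label{line:a}
\Else
\State View $L(H)$ as a contact graph on the trails, all marked, and apply Lemma~\ref{lem:rich}
\If{the rich clusters contain at least $m/2$ nodes}
\State Run Algorithm~\ref{alg:carve} on their witnesses and contract the output\label{line:b}
\Else
\State In each cluster that is not rich, replace the piece formed by its short edges by a substitute with the fewest edges\label{line:c}
\EndIf
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{lmma}\label{lem:phase}
If all loads are $\Ot(h)$, Algorithm~\ref{alg:phase} takes $\Ot(h)$ rounds. It preserves (H1)--(H3), raises loads by $O(\theta)$, and never increases $m$. In expectation it decreases $m$ by at least $m/\plog$, where this factor does not depend on the loads.
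\end{lmma}
\begin{proof}
The two tests are sums over $T$. A cluster that is not rich has at most $L_0$ nodes, so it can be gathered at one vertex. Apart from the decrease, the assertions now follow from the descriptions of the three operations. For Line~\ref{line:a} the decrease is Lemma~\ref{lem:long}.

On Line~\ref{line:b} the witnesses have at least $m/\plog$ marks. By Theorem~\ref{thm:carve}, so do the output sets in expectation. Marks lie on distinct trails. By \eqref{eq:vanish}, an output set with $w>4c$ marks removes at least $w/2$ edges.

On Line~\ref{line:c} the pieces are clique-free, and together they have at least $m/2-\epsilon m\ge3m/8$ edges. Each port is a terminal, an end of a long edge, or a common end of two edges in different clusters. The decomposition removed at most $\epsilon\Delta m$ edges of $L(H)$. So at most $c+2\epsilon m+2\epsilon\Delta m$ vertices are ports, each in at most $\Delta$ pieces. By Theorem~\ref{thm:subst}, the substitutes have at most
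$$\alpha\Delta(c+4\epsilon\Delta m)\le m/16+m/16$$
edges in total. Thus $m$ decreases by at least $m/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We run phases while $m\ge m_0$. Let $X_j$ be the value of $m$ after $j$ phases, except that $X_j=0$ if $m$ has dropped below $m_0$ or a high-probability event has failed. By Lemma~\ref{lem:phase}, $\mathbb E[X_{j+1}]\le(1-1/Q)\mathbb E[X_j]$ for some $Q=\plog$. We stop after $O(Q\log n)$ phases. By Markov's inequality and a union bound over the failures, with probability at least $1-1/V$ nothing has failed and $m<m_0$.

All loads remain $O(\theta Q\log n)=\Ot(h)$, so the total time is $\Ot(h)=\Ot(\Diam)$. Finally the leader gathers the $O(1)$ edges of $H$ and the names of the regions containing the terminals. It decides whether $H$ is routable and broadcasts the answer, which is correct by (H1) and (H2).
\end{proof}

The theorem also answers a natural question about the cycle space. An edge set $F$ lies in some subgraph with all degrees even if and only if $F$ contains no set $\delta(S)$ of odd size. For constant $|F|$ this can be read off the random circulation of \cite{PT11}. Asking for a \emph{connected} such subgraph turns it into a routing problem.

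\begin{cor}
For fixed $k$, there is a Monte Carlo algorithm that decides in $\Ot(\Diam)$ rounds whether $k$ given edges lie on a common closed trail.
\end{cor}
\begin{proof}
Try every cyclic order and orientation of the given set $F$. Each choice asks for $k$ edge-disjoint paths in $G\bs F$, joining consecutive edges of $F$. Reject the choice if some pair lies in two different components. Otherwise apply Theorem~\ref{thm:main} in each component, with the parameter $n$ of the whole network. The components have diameter $\Ot(\Diam)$ by Fact~\ref{fact:diam}.
\end{proof}

\section{A Lower Bound on Distributed Time}\label{sec:lower}
As in \cite{PT11}, we modify the network far from the leader.
\begin{prop}
Let $k\ge2$, and consider an algorithm in which the leader outputs the correct answer with probability greater than $1/2$ on every instance. On every network there is a placement of the terminals for which its worst-case time is at least $\Diam/2$.
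\end{prop}
\begin{proof}
Let $v$ be at distance at least $\Diam/2$ from the leader, and place all terminals at $v$. This instance is routable. For a second instance, attach a new leaf to $v$ and move $s_1$ and $s_2$ to it. This one is not routable. After fewer than $\Diam/2$ rounds, the state of the leader has the same distribution in both instances. If it has always answered by then on the first, it errs with probability at least $1/2$ on one of them.
\end{proof}

\section{Future Work}
Our algorithm does not produce the paths. Substitutions are easy to undo, but we do not know how to carry out the routing of Lemma~\ref{lem:tight} inside a large region in $\Ot(\Diam)$ rounds.

We also leave open the vertex-disjoint problem on general networks. There a vertex of high degree cannot be replaced by a tree, and Sections~\ref{sec:cuts} and~\ref{sec:terr} both depend on that step.

Finally, cut edges and cut pairs have Las Vegas algorithms with no logarithmic overhead \cite{PT11}. Whether the same is true of two edge-disjoint paths is open.

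\end{document}
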